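\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\arXiv}[1]{\href{http://arxiv.org/abs/#1}{arXiv:#1}}
\newcommand{\GL}{\operatorname{GL}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cE}{\mathcal{E}}
\def\leq{\leqslant}
\def\geq{\geqslant}
\def\bibaut#1{{\sc #1}}

\begin{document}

\title[Hard Lefschetz for standard polynomials]{A Hard Lefschetz Theorem for Standard Polynomials of $n\times n$ Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A $w$-tuple of $n\times n$ matrices defines an operator $\Theta=\sum_a\theta_a\otimes X_a$ on $\bigwedge K^w\otimes K^n$. The blocks of $\Theta^k$ are standard polynomials of degree $k$. For $k=1$ one finds the Koszul flattenings of Landsberg and Ottaviani, and for $k=2$ the matrix of commutators used by Landsberg and by Massarenti and Raviolo to bound the rank of matrix multiplication. We prove, over any infinite field $K$, that for a general tuple of length $w=2n-2$ or $w=2n-1$ all the maps $\Theta^{w-2j}:\bigwedge^jK^w\otimes K^n\to\bigwedge^{w-j}K^w\otimes K^n$ are isomorphisms. By the Amitsur--Levitzki theorem no longer tuple has this property. In characteristic zero we get the same conclusion for general tuples of length $2p$ or $2p+1$ whenever $n\geq(p+1)(\sqrt{3p}+5)$.
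\end{abstract}

\maketitle

\tableofcontents

\section*{Introduction}
Many lower bounds in algebraic complexity rest on a measure of how far a family of matrices is from being commutative. A convenient way to produce such measures is to collect the family into a single matrix with anticommuting entries.

Let $K$ be an infinite field, let $X_1,\dots,X_w$ be $n\times n$ matrices over $K$, and let $\theta_1,\dots,\theta_w$ be a basis of $K^w$. Set $H_j=\bigwedge^jK^w\otimes K^n$ and consider the operator
\[
\begin{array}{cccc}
\Theta: & H_j & \to & H_{j+1}\\
 & \omega\otimes x & \mapsto & \sum_{a=1}^w(\theta_a\wedge\omega)\otimes X_ax.
\end{array}
\]
Its powers are described by the \textit{standard polynomials}
$$s_k(Y_1,\dots,Y_k)=\sum_{\pi\in\mathfrak{S}_k}\sgn(\pi)\,Y_{\pi(1)}\cdots Y_{\pi(k)}.$$
Indeed $\Theta^k:H_j\to H_{j+k}$ is a block matrix, with columns indexed by the $j$-subsets $I$ and rows indexed by the $(j+k)$-subsets $J$ of $\{1,\dots,w\}$. The block in position $(J,I)$ is $\pm s_k(X_a:a\in J\setminus I)$ if $I\subseteq J$, and zero otherwise. The matrix is square when $k=w-2j$. We say that $(X_1,\dots,X_w)$ is a \textit{Lefschetz tuple} if
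\begin{equation}\label{hl}
\Theta^{w-2j}:H_j\to H_{w-j}
\end{equation}
is an isomorphism for every $0\leq j\leq w/2$.

Three of the maps (\ref{hl}) are well known.
\begin{itemize}
\item[-] For $w=2p+1$ and $j=p$ we have the Koszul flattening of the tensor $\sum_a\theta_a\otimes X_a$. \textit{J.M. Landsberg} and \textit{G. Ottaviani} \cite{LO} showed that it is invertible for general complex matrices of size $n=p+1$, see also \cite{DM}. The size $n=2p+1$ was settled recently by \textit{B. Lovitz} \cite[Theorem 1.2]{Lo}.
\item[-] For $w=2p$ and $j=p-1$ we have a matrix of commutators. Up to signs, ordering and transposition it is the matrix $Q\overline{Q}$ on which \textit{J.M. Landsberg} \cite{L} and \textit{A. Massarenti} and \textit{E. Raviolo} \cite{MR} base their lower bounds for the rank of matrix multiplication.
\item[-] For $j=0$ we have the single block $s_w(X_1,\dots,X_w)$. \textit{S.A. Amitsur} and \textit{J. Levitzki} \cite{AL} proved that it vanishes identically if and only if $w\geq2n$. For $w<2n$ it is invertible on general matrices, because the algebra of generic matrices is an order in a division algebra \cite{Row}.
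\end{itemize}
Thus the matrix $Q\overline{Q}$ of \cite{MR} is the first member of a sequence of square matrices, with blocks $s_2,s_4,\dots,s_{2p}$, and both ends of the sequence first become invertible at the same size $n=p+1$. It is natural to ask whether, at this size, all the matrices in between are invertible too. We have not found this question in the literature. The answer is affirmative in every characteristic. Below $E_i$ denotes the diagonal matrix unit with $1$ in position $(i,i)$.

\begin{Theorem}\label{main}
Let $K$ be an infinite field and let $n\geq1$. For a general $g\in\GL_n(K)$ the $(2n-2)$-tuple
\begin{equation}\label{tuple}
(E_1,\dots,E_{n-1},\,g^{-1}E_1g,\dots,g^{-1}E_{n-1}g)
\end{equation}
is Lefschetz, and so is the $(2n-1)$-tuple obtained by adding the identity matrix. Hence a general $w$-tuple of $n\times n$ matrices is Lefschetz for $w=2n-2$ and for $w=2n-1$. For $w\geq2n$ there are no Lefschetz tuples.
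\end{Theorem}

So the longest Lefschetz tuples of $n\times n$ matrices have length exactly $2n-1$, and the smallest matrices forming a Lefschetz $w$-tuple have size exactly $\lfloor w/2\rfloor+1$. The first case which does not reduce to the three above is $n=4$, $w=6$, $j=1$. Here the theorem says that a $6\times6$ block matrix of standard polynomials of degree four in six general $4\times4$ matrices is invertible.

Having all the powers of $\Theta$ at our disposal, we can take tensor products of tuples and reach other sizes.

\begin{Theorem}\label{large}
Let $K$ have characteristic zero, let $p\geq1$, and let $w=2p$ or $w=2p+1$. A general $w$-tuple of $n\times n$ matrices is Lefschetz whenever $n$ is a sum, with repetitions allowed, of numbers among
$$3p\qquad\text{and}\qquad c(p+2-c),\quad1\leq c\leq p+1.$$
In particular this holds for every $n\geq(p+1)(\sqrt{3p}+5)$.
\end{Theorem}

As far as we know this is new even for the Koszul flattening and for $\det(Q\overline{Q})$. For these two, direct sums of the examples of \cite{LO} and \cite{Lo} cover all sizes only from $2p^2$ on. We do not know whether the conclusion holds for every $n\geq p+1$, see Remark \ref{rest}.

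The operator $\Theta$ was introduced by \textit{S. Rosset} \cite{Ros} in his proof of the Amitsur--Levitzki theorem, and its invariant theory is studied in \cite{P} and \cite{I}. A different rank problem for standard polynomials, concerning the map $Y\mapsto s_{k+1}(X_1,\dots,X_k,Y)$, is treated in \cite{BR} and \cite{LTZ}. The classical Lefschetz theorem for an exterior algebra concerns the product with a symplectic form, see \cite{KR} for a combinatorial account. It does not apply to $\Theta^2$, which is a matrix of $2$-forms with zero trace. Unlike Theorem \ref{main}, it also fails in small characteristic.

The proof of Theorem \ref{main} has three steps. When the $X_a$ have rank one, $\Theta$ factors through a space with a basis indexed by the edges of a cube, and we replace $\Theta$ by an operator $N$ on that space. For the Koszul flattening itself this use of rank one matrices appears in \cite[Lemma 3.1]{Lo}. Next we let $g$ degenerate in a cyclically symmetric way, and a form of the cycle lemma of \cite{DvM} shows that $N$ splits into $n$ pieces in the limit. Finally we treat each piece by an induction on lattice paths. The last two steps were suggested by the parenthesis matching of \textit{C. Greene} and \textit{D.J. Kleitman} \cite{GK}; a cyclic version of that matching is used for another purpose in \cite{HS}.

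Section \ref{pre} collects some operations on Lefschetz tuples. In Section \ref{edge} we introduce the operator $N$ and its combinatorics. Section \ref{kl} contains the induction, which is Lemma \ref{key}, and the proofs of the two theorems.

\section{Preliminaries and Notation}\label{pre}
The field $K$ is always infinite. A property holds for a \textit{general} point of an affine space if it holds on a non-empty Zariski open subset. For a set $S$ of indices, $\theta_S$ is the wedge product of the $\theta_a$ with $a\in S$, in a fixed order. We write $S\cup a$ and $S\setminus a$ for $S\cup\{a\}$ and $S\setminus\{a\}$.

\subsubsection*{Lefschetz tuples}
A tuple is Lefschetz when finitely many determinants do not vanish. Therefore a single Lefschetz $w$-tuple of $n\times n$ matrices shows that the general one is Lefschetz. The block diagonal sum of two Lefschetz $w$-tuples is again Lefschetz.

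For a Lefschetz tuple every map $\Theta^k:H_j\to H_{j+k}$ has maximal rank, because it is a first factor of one of the maps (\ref{hl}) when $2j+k\leq w$, and a last factor of one of them when $2j+k\geq w$. Consequently $\Theta$ has $n\big(\binom{w}{j}-\binom{w}{j-1}\big)$ Jordan blocks of size $w-2j+1$ for each $0\leq j\leq w/2$.

The next lemma extends to all powers the passage from the Koszul flattening to the matrix of commutators made in \cite[Section 4]{L} and \cite[Section 2]{MR}.

\begin{Lemma}\label{id}
The tuple $(X_1,\dots,X_{2p})$ is Lefschetz if and only if $(\Id,X_1,\dots,X_{2p})$ is Lefschetz.
\end{Lemma}
\begin{proof}
Let $\Theta$ and $H_j$ refer to the first tuple. The operator of the second one is $\widetilde{\Theta}=\theta_0+\Theta$. Since $\theta_0$ anticommutes with $\Theta$ we have $\widetilde{\Theta}^2=\Theta^2$. Hence, for $0\leq k\leq p$, $x\in H_{p-k}$ and $y\in H_{p-k-1}$,
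\begin{equation}\label{tilde}
\widetilde{\Theta}^{2k+1}(x+\theta_0\wedge y)=\Theta^{2k+1}x+\theta_0\wedge\Theta^{2k}(x-\Theta y).
\end{equation}
Suppose that the first tuple is Lefschetz and that (\ref{tilde}) vanishes. Then $x=\Theta y$, so $\Theta^{2k+2}y=0$, and $x=y=0$. Conversely, suppose that the second tuple is Lefschetz and that $\Theta^{2k}x=0$. Then (\ref{tilde}) vanishes with $y=0$, so $x=0$. In both cases injectivity is enough, since the maps (\ref{hl}) are square.
\end{proof}

\begin{Lemma}\label{tensor}
Let $K$ have characteristic zero, and let $(X_1,\dots,X_{2p})$ and $(Y_1,\dots,Y_{2q})$ be Lefschetz tuples of matrices of sizes $n$ and $n'$. Then the $2(p+q)$ matrices $X_a\otimes\Id$, $\Id\otimes Y_b$, of size $nn'$, form a Lefschetz tuple.
\end{Lemma}
\begin{proof}
Let $\Theta_X$ and $\Theta_Y$ be the two operators, acting on the graded spaces $H^X$ and $H^Y$. Give weight $j-p$ to $H^X_j$. The first tuple is Lefschetz exactly when $(\Theta_X^2)^k$ is an isomorphism from weight $-k$ to weight $k$ for all $k\geq0$. In characteristic zero this means that $H^X$ is an $\mathfrak{sl}_2$-module with these weights and with raising operator $\Theta_X^2$. The same applies to $H^Y$, with weights $j-q$.

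The operator of the new tuple is a sum of two anticommuting operators, one for each set of variables. Forms of even degree are central, so its square acts on $H^X\otimes H^Y$ as $\Theta_X^2\otimes1+1\otimes\Theta_Y^2$. This is the raising operator of the tensor product of the two $\mathfrak{sl}_2$-modules.
\end{proof}

\subsubsection*{Minors}
We denote by $\gamma_{J,I}$ the submatrix of $\gamma$ with rows in $J$ and columns in $I$. If $\gamma\in\GL_m(K)$ and $|I|+|J|=m$, Jacobi's identity for complementary minors reads
\begin{equation}\label{jacobi}
\det\big((\gamma^{-1})_{I^c,J}\big)=\pm\frac{\det(\gamma_{J^c,I})}{\det(\gamma)}.
\end{equation}

\section{The edge operator}\label{edge}
Let $\Omega$ be a set of $2n$ letters, divided into $n$ \textit{pairs} $\Omega_i=\{\alpha_i,\beta_i\}$. Let $e_1,\dots,e_n$ be the standard basis of $K^n$. Given $g\in\GL_n(K)$ we define column vectors $u_a$ and row vectors $v_a$, for $a\in\Omega$, by
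$$u_{\alpha_i}=e_i,\qquad v_{\alpha_i}=e_i^t,\qquad u_{\beta_i}=g^{-1}e_i,\qquad v_{\beta_i}=e_i^tg.$$
Put $X_a=u_av_a$, so that $X_{\alpha_i}=E_i$ and $X_{\beta_i}=g^{-1}E_ig$. For $a\neq b$ put $G(g)_{ba}=v_bu_a$. Explicitly,
\begin{equation}\label{gram}
G(g)_{\beta_j\alpha_i}=g_{ji},\qquad G(g)_{\alpha_j\beta_i}=(g^{-1})_{ji},
\end{equation}
while $G(g)_{\alpha_j\alpha_i}=G(g)_{\beta_j\beta_i}=0$ for $i\neq j$.

An \textit{edge} is a symbol $[S,a]$ with $S\subset\Omega$ and $a\in\Omega\setminus S$. We think of it as joining the vertices $S$ and $S\cup a$ of the cube of subsets of $\Omega$. Let $\cE_j$ be the vector space with basis the edges with $|S|=j$. Define the sign $\varepsilon(S,a)$ by $\theta_a\wedge\theta_S=\varepsilon(S,a)\theta_{S\cup a}$. The \textit{edge operator} $N:\cE_j\to\cE_{j+1}$ is
\begin{equation}\label{N}
N[S,a]=\varepsilon(S,a)\sum_{b\notin S\cup a}G(g)_{ba}\,[S\cup a,b].
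\end{equation}
Note that $\dim\cE_j=2n\binom{2n-1}{j}=\dim\cE_{2n-1-j}$.

\begin{Lemma}\label{red}
Assume that all the minors of $g$ are non-zero, and that $N^{2n-1-2j}:\cE_j\to\cE_{2n-1-j}$ is an isomorphism for $0\leq j\leq n-1$. Then the two tuples of Theorem \ref{main} are Lefschetz.
\end{Lemma}
\begin{proof}
Let $\Theta$ and $H_j$ refer to the $2n$-tuple $(X_a)_{a\in\Omega}$. Define $\tau:H_j\to\cE_j$ and $\sigma:\cE_j\to H_{j+1}$ by
$$\tau(\theta_S\otimes x)=\sum_{a\notin S}(v_ax)\,[S,a],\qquad\sigma[S,a]=(\theta_a\wedge\theta_S)\otimes u_a.$$
Then $\Theta=\sigma\tau$ and $N=\tau\sigma$, so $\tau\Theta^k=N^k\tau$. By the assumption on the minors, any $n$ of the $v_a$ are linearly independent. Therefore $\tau$ is injective on $H_j$ for $j\leq n$, and $\Theta^{2n-1-2j}$ is injective on $H_j$ for $j\leq n-1$.

The relations $\sum_iX_{\alpha_i}=\sum_iX_{\beta_i}=\Id$ give
$$\Theta=(\theta_{\alpha_n}+\theta_{\beta_n})\otimes\Id+\sum_{i<n}(\theta_{\alpha_i}-\theta_{\alpha_n})\otimes X_{\alpha_i}+\sum_{i<n}(\theta_{\beta_i}-\theta_{\beta_n})\otimes X_{\beta_i}.$$
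The $2n-1$ linear forms in this expression are a basis of a hyperplane $W\subset K^{2n}$. The subspace $\bigwedge W\otimes K^n$ is invariant under $\Theta$, and on it $\Theta$ is the operator of the $(2n-1)$-tuple of Theorem \ref{main}. For this tuple the maps (\ref{hl}) are thus injective, hence bijective. The assertion on the tuple (\ref{tuple}) now follows from Lemma \ref{id}.
\end{proof}

\subsubsection*{Regular arrays}
Consider $m$ pairs, in the linear order $\Omega_1,\dots,\Omega_m$, and write $\Omega_{[r,s]}=\Omega_r\cup\dots\cup\Omega_s$. We say that $b$ \textit{precedes} $a$ if $b\in\Omega_j$ and $a\in\Omega_i$ with $j<i$. In particular neither letter of a pair precedes the other. A subset $B\subset\Omega_{[r,s]}$ is a \textit{Motzkin subset} of $\Omega_{[r,s]}$ if
$$|B\cap\Omega_{[r,l]}|\geq l-r+1\quad\text{for }r\leq l\leq s,\qquad\text{with equality for }l=s.$$
An array of scalars $\Gamma=(\Gamma_{ba})$, indexed by the letters $a\neq b$, is \textit{regular} if
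\begin{itemize}
\item[-] $\Gamma_{ba}=0$ whenever $b$ precedes $a$, and
\item[-] for all $1\leq r\leq s\leq m$ and every Motzkin subset $B$ of $\Omega_{[r,s]}$, the square matrix $\Gamma_{\Omega_{[r,s]}\setminus B,\,B}$ is invertible.
\end{itemize}
The restriction of a regular array to an interval of pairs is regular.

\begin{Lemma}\label{reg}
If $\gamma$ is a general lower triangular $n\times n$ matrix, then $G(\gamma)$ is regular.
\end{Lemma}
\begin{proof}
The first condition follows from (\ref{gram}), as $\gamma^{-1}$ is lower triangular too. For triangular matrices inversion commutes with taking the principal submatrix on an interval. So in checking the second condition we may replace $\gamma$ by this submatrix and assume that $[r,s]=[1,m]$, where $m$ is the size of $\gamma$.

Write $B=\{\alpha_i:i\in I\}\cup\{\beta_j:j\in J\}$, with $|I|+|J|=m$. By (\ref{gram}) and (\ref{jacobi}) the determinant to be considered is
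$$\pm\det(\gamma_{J^c,I})\det\big((\gamma^{-1})_{I^c,J}\big)=\pm\frac{\det(\gamma_{J^c,I})^2}{\det(\gamma)}.$$
The Motzkin condition says that $|I\cap[1,l]|\geq|J^c\cap[1,l]|$ for all $l$. Hence, for every $k$, the $k$-th element of $I$ is at most the $k$-th element of $J^c$. So the diagonal entries of $\gamma_{J^c,I}$ are among the free entries of $\gamma$. Their product occurs exactly once in the expansion of $\det(\gamma_{J^c,I})$, which is therefore a non-zero polynomial.
\end{proof}

\subsubsection*{Admissible edges}
We keep the linear order $\Omega_1,\dots,\Omega_m$. The \textit{heights} of a set $S$ of letters are
$$h_0(S)=0,\qquad h_l(S)=|S\cap\Omega_{[1,l]}|-l\quad\text{for }1\leq l\leq m.$$
Consecutive heights differ by at most one. An edge $[S,a]$ with $a\in\Omega_i$ is \textit{admissible} if
\begin{equation}\label{adm}
h_l(S)>0\ \text{ for }0<l<i,\qquad\text{and}\qquad h_l(S)\geq h_m(S)\ \text{ for }i\leq l\leq m.
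\end{equation}

Now take $m=n$ and read the indices of the pairs modulo $n$. The $n$ linear orders $\Omega_{k+1},\dots,\Omega_{k+n}$, for $k\in\mathbb{Z}/n$, will be called \textit{rotations}. Each of them has its own notions of precedence and admissibility. Let $d(i,j)\in\{0,\dots,n-1\}$ be the residue of $j-i$, and put $d(a,b)=d(i,j)$ for $a\in\Omega_i$ and $b\in\Omega_j$. These numbers do not depend on the rotation.

\begin{Lemma}\label{cycle}
Every edge $e=[S,a]$ is admissible for exactly one rotation. Let $\psi(e)$ be the number of pairs which come after the pair of $a$ in this rotation. Then for every edge of the form $e'=[S\cup a,b]$ we have
\begin{equation}\label{pot}
d(a,b)+\psi(e')-\psi(e)\geq0.
\end{equation}
Equality holds if and only if $e$ and $e'$ are admissible for the same rotation, and $b$ does not precede $a$ in it.
\end{Lemma}
\begin{proof}
Let $a\in\Omega_i$, and consider the sequence
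$$y_c(e)=\sum_{l=1}^{c}\big(|S\cap\Omega_{i+l}|-1\big),\qquad0\leq c\leq n-1,$$
which does not depend on the rotation. Fix a rotation and renumber the pairs so that it is $\Omega_1,\dots,\Omega_n$, with $1\leq i\leq n$. Then
\begin{align*}
y_{l-i}(e)&=h_l(S)-h_i(S) &&\text{for }i\leq l\leq n,\\
y_{n-i+l}(e)&=h_n(S)-h_i(S)+h_l(S) &&\text{for }0<l<i.
\end{align*}
So (\ref{adm}) holds if and only if $n-i$ is the last index at which $y(e)$ attains its minimum. As the rotation varies, $n-i$ takes each of the values $0,\dots,n-1$ once. This proves the first assertion, and shows that $\psi(e)$ is the position of the last minimum of $y(e)$.

Now number the pairs according to the rotation of $e$, so that $\psi(e)=n-i$, and let $b\in\Omega_j$ with $1\leq j\leq n$. If $j<i$ then $d(a,b)=n+j-i>\psi(e)$, and (\ref{pot}) is strict. If $j\geq i$ the left hand side of (\ref{pot}) equals $\psi(e')-(n-j)$. In this case, for $j\leq l\leq n$,
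$$y_{l-j}(e')=h_l(S)-h_j(S)\geq h_n(S)-h_j(S)=y_{n-j}(e').$$
Hence the last minimum of $y(e')$ is at a position $\psi(e')\geq n-j$. Equality means that $e'$ is admissible for the rotation of $e$.
\end{proof}

\section{Key Lemma}\label{kl}
Let $\Omega_1,\dots,\Omega_m$ be linearly ordered pairs, and let $L$ be the vector space with basis the admissible edges. We grade it by the final height: $L^\delta$ is spanned by the admissible edges $[S,a]$ with $h_m(S)=|S|-m=\delta$.

\begin{Lemma}\label{key}
Let $\Gamma$ be a regular array, and let $\varepsilon(S,a)$ be arbitrary non-zero scalars. Define $D:L^\delta\to L^{\delta+1}$ by
$$D[S,a]=\varepsilon(S,a)\sum_b\Gamma_{ba}\,[S\cup a,b],$$
where the sum is over the letters $b$ such that $[S\cup a,b]$ is an admissible edge. Then
$$D^{2\delta+1}:L^{-\delta-1}\to L^{\delta}$$
is an isomorphism for every $\delta\geq0$.
\end{Lemma}
\begin{proof}
We argue by induction on $m$. If $m=1$ all four edges are admissible, and $L=L^{-1}\oplus L^0$. For $\Omega_1=\{a,b\}$ the operator $D$ sends $[\emptyset,a]$ to $\varepsilon(\emptyset,a)\Gamma_{ba}[\{a\},b]$, and $\Gamma_{ba}\neq0$ because $\{a\}$ is a Motzkin subset of $\Omega_1$. So the lemma holds. Let $m\geq2$.

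\smallskip
\noindent\textit{Step 1: edges with a return.} Let $[S,a]$ be admissible, with $a\in\Omega_i$. Its \textit{return} is the largest $\rho$ such that $i\leq\rho\leq m-1$ and $h_\rho(S)=h_m(S)$, if there is one. Let $P\subseteq L$ be the span of the admissible edges without a return.

Suppose that $[S\cup a,b]$ occurs in $D[S,a]$, with $b\in\Omega_j$. Then $j\geq i$, and so
$$h_l(S\cup a)-h_m(S\cup a)=h_l(S)-h_m(S)\qquad\text{for }l\geq j.$$
Hence $[S\cup a,b]$ has a return if and only if $[S,a]$ has a return $\rho\geq j$, and in this case the two returns coincide. It follows that $P$ is invariant under $D$. It also follows that $L/P$ is a direct sum of invariant subspaces, one for each occurring value of the return $\rho$ and of the set $C=S\cap\Omega_{[\rho+1,m]}$.

Fix $\rho$ and $C$. Since $h_\rho(S)=h_m(S)$, and since $h_l(S)-h_m(S)$ depends only on $C$ for $l\geq\rho$, the corresponding summand has as a basis the edges $[S'\cup C,a]$ such that $[S',a]$ is admissible for $\Omega_1,\dots,\Omega_\rho$. This identification preserves degrees. It turns $D$ into the operator of the lemma for $\rho$ pairs, with the scalars $\varepsilon(S'\cup C,a)$. By induction the conclusion holds for $L/P$, and it remains to prove it for $P$.

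\smallskip
\noindent\textit{Step 2: the structure of $P$.} Let $L'$ and $D'$ be the graded space and the operator attached to $\Omega_1,\dots,\Omega_{m-1}$. Consider an admissible edge $[S,a]$ without a return, with $a\in\Omega_i$ and $i<m$. We have $h_l(S)\geq h_m(S)+1$ for $i\leq l\leq m-1$. Taking $l=m-1$ we see that $S\cap\Omega_m=\emptyset$ and $h_{m-1}(S)=h_m(S)+1$. So $[S,a]$ is a basis edge of $L'$. Conversely every basis edge of $L'$ is admissible for $m$ pairs and has no return.

Call $R\subseteq\Omega_{[1,m-1]}$ \textit{positive} if $h_l(R)>0$ for $1\leq l\leq m-1$. The remaining basis edges of $P$ are those whose letter lies in $\Omega_m$. They are the edges $[R,a]$ and $[R\cup a,b]$, where $R$ is positive and $\Omega_m=\{a,b\}$. Let $Z_0$ and $Z_1$ be the spans of the edges of these two kinds, graded as subspaces of $L$. Then
$$P^\delta=L'^{\,\delta+1}\oplus Z_0^\delta\oplus Z_1^\delta,$$
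where $Z_0^\delta=0$ for $\delta<0$ and $Z_1^\delta=0$ for $\delta<1$. As in the case $m=1$, the operator $D$ maps $Z_0^{\delta}$ isomorphically onto $Z_1^{\delta+1}$, and $DZ_1=0$. For $x\in L'$ we have $Dx-D'x\in Z_0$.

\smallskip
\noindent\textit{Step 3: a block diagonal map.} We claim that
\begin{equation}\label{local}
D:L'^{\,\delta}\to L'^{\,\delta+1}\oplus Z_0^\delta\quad\text{is an isomorphism for every }\delta\geq0.
\end{equation}
Let $[S,a]$ be a basis edge of $L'^{\,\delta}$, with $a\in\Omega_i$, and put $R=S\cup a$. Then $h_l(R)=h_l(S)>0$ for $0<l<i$, and $h_l(R)=h_l(S)+1\geq\delta+1$ for $i\leq l\leq m-1$. So $R$ is positive, and $h_{m-1}(R)=\delta+1$. By (\ref{adm}), every basis edge of the target has the form $[R,b]$ with $R$ positive and $h_{m-1}(R)=\delta+1$. Therefore the map (\ref{local}) is block diagonal, with one block for each such $R$.

Fix $R$, and let $r\geq1$ be the least index such that $h_l(R)\geq\delta+1$ for all $r\leq l\leq m-1$. Since $h_0(R)=0\leq\delta$, and consecutive heights differ by at most one, we have $h_{r-1}(R)=\delta$. By (\ref{adm}), an edge $[R\setminus a,a]$ with $a\in R$ is a basis edge of $L'^{\,\delta}$ if and only if $a\in\Omega_{[r,m-1]}$. Likewise an edge $[R,b]$ is a basis edge of the target if and only if $b\in\Omega_{[r,m]}$. Put $B=R\cap\Omega_{[r,m]}$. Up to non-zero factors on its columns, the block of $R$ is then $\Gamma_{\Omega_{[r,m]}\setminus B,\,B}$. Finally
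$$|B\cap\Omega_{[r,l]}|-(l-r+1)=h_l(R)-h_{r-1}(R)=h_l(R)-\delta,$$
which is positive for $r\leq l\leq m-1$ and zero for $l=m$. So $B$ is a Motzkin subset of $\Omega_{[r,m]}$, and the block is invertible. This proves (\ref{local}).

\smallskip
\noindent\textit{Step 4: conclusion.} For $\delta\geq0$ we have $P^{-\delta-1}=L'^{\,-\delta}$. If $\delta=0$ the map $D:P^{-1}\to P^0$ is the isomorphism (\ref{local}). Let $\delta\geq1$ and $x\in L'^{\,-\delta}$. By Step 2 the difference $D^{2\delta-1}x-D'^{\,2\delta-1}x$ lies in $Z_0\oplus Z_1$, which is annihilated by $D^2$. Therefore $D^{2\delta+1}:P^{-\delta-1}\to P^\delta$ is the composition
$$L'^{\,-\delta}\xrightarrow{\,D'^{\,2\delta-1}\,}L'^{\,\delta-1}\xrightarrow{\ D\ }L'^{\,\delta}\oplus Z_0^{\delta-1}\xrightarrow{\ D\ }\big(L'^{\,\delta+1}\oplus Z_0^\delta\big)\oplus Z_1^\delta.$$
The first arrow is an isomorphism by induction, and the second by (\ref{local}). The third is the direct sum of (\ref{local}) and of the isomorphism $Z_0^{\delta-1}\to Z_1^\delta$.
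\end{proof}

\begin{Example}
For $m=2$ the spaces $L^{-2},L^{-1},L^0,L^1$ have dimensions $2,6,6,2$. The edges with a return are those with $a\in\Omega_1$ and $|S\cap\Omega_2|=1$. They form two copies of the space for one pair, with total dimensions $0,4,4,0$. The subspace $P$ is the chain of isomorphisms $L'^{\,-1}\to L'^{\,0}\to Z_0^0\to Z_1^1$ between two-dimensional spaces. Up to non-zero factors on the columns, the middle map has matrix $\Gamma_{\Omega_2,\Omega_1}$.
\end{Example}

\begin{proof}[Proof of Theorem \ref{main}]
If $w\geq2n$ then $s_w(X_1,\dots,X_w)=0$ by \cite{AL}, so (\ref{hl}) fails for $j=0$. For the other assertions we verify the hypotheses of Lemma \ref{red} for a general $g$. The one on the minors is clear. The determinant of $N^{2n-1-2j}:\cE_j\to\cE_{2n-1-j}$ is a regular function on $\GL_n$, defined over $K$. It is enough to show that it is non-zero at one point with coordinates in the field $K((t))$.

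Let $\gamma$ be a general $n\times n$ matrix over $K$, and set
$$g_{ji}=t^{\,d(i,j)}\gamma_{ji}.$$
Fix a rotation, and renumber the pairs, the rows and the columns cyclically so that it becomes $\Omega_1,\dots,\Omega_n$. Write $\gamma=\gamma^-+\gamma^+$, with $\gamma^-$ lower triangular and $\gamma^+$ strictly upper triangular. By Lemma \ref{reg} we may assume that, for each of the $n$ rotations, $\gamma^-$ is invertible and $G(\gamma^-)$ is regular. With $\Delta=\diag(t,t^2,\dots,t^n)$ we have $\Delta^{-1}g\Delta=\gamma^-+t^n\gamma^+$. Hence $g$ is invertible, the matrix $\Delta^{-1}g^{-1}\Delta$ has entries in $K[[t]]$, and
$$\Delta^{-1}g^{-1}\Delta\equiv(\gamma^-)^{-1}\pmod{t^n}.$$
In view of (\ref{gram}) we obtain two facts.
\begin{itemize}
\item[-] For all $a\neq b$ we have $G(g)_{ba}\in t^{\,d(a,b)}K[[t]]$.
\item[-] If $b$ does not precede $a$ in the chosen rotation, then the coefficient of $t^{\,d(a,b)}$ in $G(g)_{ba}$ is $G(\gamma^-)_{ba}$.
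\end{itemize}

Now replace each basis edge $e$ by $t^{-\psi(e)}e$, with $\psi$ as in Lemma \ref{cycle}. In the new basis the entry of (\ref{N}) in the column of $e=[S,a]$ and in the row of $e'=[S\cup a,b]$ is
$$\varepsilon(S,a)\,G(g)_{ba}\,t^{\,\psi(e')-\psi(e)}.$$
By (\ref{pot}) it lies in $K[[t]]$. Its value at $t=0$ is zero unless $e$ and $e'$ are admissible for the same rotation and $b$ does not precede $a$ in it. In that case the value is $\varepsilon(S,a)G(\gamma^-)_{ba}$, where $\gamma^-$ refers to this rotation. Every edge is admissible for exactly one rotation. So at $t=0$ the operator $N$ becomes the direct sum of $n$ operators $D$ as in Lemma \ref{key}, each with $m=n$ and with the regular array $G(\gamma^-)$ of its rotation.

Put $\delta=n-1-j$. The edges in $\cE_j$ and in $\cE_{2n-1-j}$ have final heights $-\delta-1$ and $\delta$ respectively, and $2\delta+1=2n-1-2j$. By Lemma \ref{key} the determinant of $N^{2n-1-2j}:\cE_j\to\cE_{2n-1-j}$, computed in the new basis, is a power series with non-zero constant term. In particular it is not zero.
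\end{proof}

\begin{proof}[Proof of Theorem \ref{large}]
By Lemma \ref{id} we may assume that $w=2p$. Let $\Sigma$ be the set of the sizes for which a Lefschetz $2p$-tuple exists. It is closed under addition.

For $1\leq c\leq p+1$, Theorem \ref{main} gives a Lefschetz tuple of length $2(c-1)$ and size $c$, and one of length $2(p+1-c)$ and size $p+2-c$. By Lemma \ref{tensor},
$$c(p+2-c)=c(p+1)-c(c-1)\in\Sigma.$$
A tuple of length two is Lefschetz exactly when its commutator is invertible. This is the case for $\diag(0,1,2)$ and the permutation matrix of a $3$-cycle. The tensor product with a Lefschetz tuple of length $2(p-1)$ and size $p$ shows that $3p=3(p+1)-3\in\Sigma$. This proves the first assertion.

Now let $n\geq(p+1)(\sqrt{3p}+5)$, and choose $r\in\{2,\dots,p+2\}$ with $n\equiv-r$ modulo $p+1$. Put $\eta=0$ if $r$ is even, and $\eta=1$ if $r$ is odd. Then $r-3\eta$ is even and non-negative. By a theorem of Gauss every non-negative integer is a sum of three triangular numbers, so
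$$r-3\eta=\sum_{i=1}^3c_i(c_i-1)$$
with integers $c_i\geq1$. Since $r\leq p+2$ we have $c_i\leq p+1$. Therefore
$$n'=(p+1)(c_1+c_2+c_3+3\eta)-r\in\Sigma.$$
We have $\sum_i(c_i-\frac12)^2=r-3\eta+\frac34$, and the Cauchy--Schwarz inequality gives
$$c_1+c_2+c_3+3\eta\leq\tfrac32+3\eta+\sqrt{3(p+2-3\eta)+\tfrac94}\leq\sqrt{3p}+5$$
for both values of $\eta$. So $n-n'$ is a non-negative multiple of $p+1$. As $p+1\in\Sigma$, we conclude that $n\in\Sigma$.
\end{proof}

\begin{Remark}\label{rest}
The proof of the Key Lemma of \cite{MR} starts from the non-vanishing of the polynomial $\det(Q\overline{Q})$ on $2p$-tuples of $n\times n$ matrices. Theorem \ref{large} supplies it for all $n\geq(p+1)(\sqrt{3p}+5)$. This is a mild condition there, since the error term of \cite{MR} is exponential in $p$.

Some condition is needed, because the polynomial vanishes identically for $n\leq p$. To see this, take any $(2p+1)$-tuple and $0\neq x\in K^n$, and write $\Theta(1\otimes x)=\sum_{i=1}^n\ell_i\otimes e_i$. Let $\omega$ be the wedge product of a basis of a $p$-dimensional subspace containing the $\ell_i$. Then $\Theta(\omega\otimes x)=0$, so the Koszul flattening is singular. If the first matrix is the identity, formula (\ref{tilde}) with $k=0$ shows that the matrix of commutators of the other $2p$ matrices is singular too.

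We expect that in characteristic zero a general tuple of length $2p$ or $2p+1$ is Lefschetz for every $n\geq p+1$. Our results leave this open for the finitely many sizes between $p+1$ and $(p+1)(\sqrt{3p}+5)$ which are not sums as in Theorem \ref{large}.
\end{Remark}

\end{document}
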